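\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,nicefrac}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{Slack, Stability, and Sequential Allocation:\\ A Simple Proof of the Scriven--Kohli Bound for Complete Party List Elections with an Odd Number of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When voters rank party lists, majority preferences may cycle, so that every committee is open to some objection. Scriven and Kohli limit the size of these objections. They show that a complete party list election with an odd number of voters has a $(\nicefrac12,r)$-stable committee of size $k$ whenever $0<r\le\frac12-\frac{\ell}{2k}$, where $\ell$ is the number of parties in the top component of the majority graph. Their proof obtains a fractional seat allocation from Gordan's theorem and then rounds it. We give a short, self-contained proof that needs neither step. Seats are awarded one at a time, and one averaging inequality shows that a certain sum of reciprocals can always be kept at or below $1$.
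\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A basic question about an elected committee is whether it can be defended against the candidates who were left out. Ideally, no majority would prefer an outsider to any member \cite{gehrlein}. Since majority preferences can be cyclic, this is often impossible, and one asks instead how much of the committee a majority can agree to rank below a single outsider.

\citet{sk} measure this with their notion of \emph{$(p,r)$-stability}. In the majority case $p=\nicefrac12$, it says that no group containing at least half of the voters agrees that some outsider is better than each of more than $(1-r)k$ of the $k$ members. They study this notion in \emph{complete party list elections}, where voters rank the parties and each party fixes the order of its own candidates. The theorem they single out as their main result on this question \cite[Theorem~8]{sk} is the following. If the number of voters is odd and the top component of the majority graph has $\ell$ parties, then a $(\nicefrac12,r)$-stable committee exists for every positive
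\[
r\le \frac12-\frac{\ell}{2k}.
\]

We prove this theorem by induction on the number of seats. After $t$ seats have been awarded, let $b_i$ count the seats held by parties that party $i$ defeats. We show that, for $\ell\ge2$, the next seat can always be awarded so as to preserve
\[
\sum_{i}\frac{1}{\ell+t-2b_i}\le 1,
\]
with all denominators positive, where $i$ runs over the $\ell$ top parties. The inequality holds at $t=0$, when each term is $\nicefrac1\ell$. At $t=k$, positivity of the denominators gives $b_i<(k+\ell)/2$, which is what the theorem requires. The proof uses no linear programming duality, compactness, or rounding, and it invokes no outside result.

Section~\ref{sec:related} compares this argument with earlier ones and credits the ideas behind it. Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:main} states our one lemma, the theorem, and the allocation method that they yield, and Section~\ref{sec:discussion} closes with two questions. Complete proofs appear in Appendix~\ref{app:proofs}.

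\subsection{Related Works}\label{sec:related}

The stability framework of \citet{sk} builds on several multiwinner versions of Condorcet's criterion, including Gehrlein stability \cite{gehrlein}, Condorcet winning sets \cite{els}, and local stability \cite{aziz}. For unrestricted preferences, \citet{snl} study a related condition in which each voter compares an outsider with her $t$-th favorite committee member. Their committees come from a fixed point theorem and randomized rounding.

The only earlier proof of our target theorem that we know is the original one. It applies Gordan's theorem of the alternative to find a probability distribution on the top parties under which no party defeats more than half of the mass. It then rounds this distribution by largest remainders and controls the error with two norm estimates. The distribution is a classical object. It is supplied by the optimal strategy of the tournament game, studied by \citet{fr} and \citet{llb}, and its existence is equivalent to tournaments having fractional domination number at most $2$ (see \citet{hlnt}). Quoting these facts shortens the original proof, but only by moving the duality argument into a citation. Our proof does without the distribution.

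Our method adapts two known ideas. The first is the barrier technique of \citet{bss}, developed for spectral sparsification. There, too, an object is built one piece at a time, a sum of reciprocal distances to a moving barrier is kept bounded, and the next piece is found by averaging. The second is to weight the strategies of a symmetric zero-sum game by their marginal effect on a potential, so that skew-symmetry cancels the leading terms. This goes back to \citet{bvn}, and \citet{gk} use it with an exponential potential to add one pure strategy per step. In a similar spirit, \citet{young} uses greedy procedures to avoid solving a linear program before rounding, and \citet{bb} approximate maximal lotteries by an urn process.

The usual analysis of the exponential potential gives an error of order $\sqrt{k\log\ell}$ seats, whereas the theorem allows only $\nicefrac{\ell}{2}$ seats, however large $k$ is. What we add is the observation that, for the reciprocal potential, the fact that a party does not defeat \emph{itself} pays for the entire second-order error of each step.

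\section{Preliminaries}\label{sec:prelims}

We follow the notation of \citet{sk}, and abbreviate $\{1,\dots,h\}$ to $[h]$. An election $E=(C,V,\succ)$ has a finite candidate set $C$, a set $V$ of $n$ voters, and a strict ranking $\succ_v$ of $C$ for each $v\in V$. For sets of candidates, $A\succ_v B$ means that $v$ ranks all of $A$ above all of $B$. A \emph{committee} is a set $S\subseteq C$ of size $k\ge2$.

\begin{defn}[Complete party lists \cite{sk}]
An election is a \emph{complete party list election} for committee size $k$ if $C$ is partitioned into ordered lists $C_1,\dots,C_h$ of length $k$, and every ballot is obtained by concatenating these lists in some order. We call the indices $i\in[h]$ \emph{parties}.
\end{defn}

\begin{defn}[$(p,r)$-stability \cite{sk}]\label{def:stable}
Let $p,r\in(0,1]$. A committee $S$ is \emph{$(p,r)$-stable} if $|S^*|\le(1-r)k$ whenever $c\in C\setminus S$, $S^*\subseteq S$, and at least $pn$ voters $v$ have $\{c\}\succ_v S^*$. If such a committee exists, $(p,r)$-stability is \emph{realizable} for $E$.
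\end{defn}

From now on, $E$ is a complete party list election and $n$ is odd. For distinct parties, we write $i\to j$, and say that $i$ \emph{defeats} $j$, if at least $\nicefrac n2$ voters have $C_i\succ_v C_j$. Exactly one of $i\to j$ and $j\to i$ holds, so this relation is a tournament. Likewise, the \emph{majority graph} is the tournament on $C$ with a link from $a$ to $b$ when at least $\nicefrac n2$ voters prefer $a$ to $b$.

\begin{defn}[Top parties]
The \emph{top component} $\mathcal G^*$ is the strongly connected component of the majority graph that no link enters from outside. We let $P$ be the set of parties with a candidate in $\mathcal G^*$, and put $\ell=|P|$.\footnote{For $\ell\ge2$, counting the lists \emph{contained} in $\mathcal G^*$ gives the same number. Indeed, for $i\in P$, strong connectivity gives a link from $C_i$ to some $a\in\mathcal G^*\setminus C_i$. Every member of $C_i$ then has a link to $a$, and so lies in $\mathcal G^*$. For $\ell=1$, Theorem~\ref{thm:main} covers all positive $r\le\nicefrac12$. It therefore implies the bound of \cite{sk} under either convention.}
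\end{defn}

\section{Stability by Sequential Allocation}\label{sec:main}

An \emph{allocation} is a vector $x=(x_j)_{j\in P}$ of non-negative integers, recording the seats awarded so far. We write $|x|$ for its total, and $x+e_j$ for the result of giving party $j$ one more seat.

\begin{defn}[Slack and safety]
For an allocation $x$ and a party $i\in P$, let
\[
b_i(x)=\sum_{j\in P:\ i\to j}x_j
\qquad\text{and}\qquad
d_i(x)=\ell+|x|-2b_i(x).
\]
We call $d_i(x)$ the \emph{slack} of $i$. The allocation is \emph{safe} if every slack is positive and
\[
\Phi(x):=\sum_{i\in P}\frac1{d_i(x)}\le1.
\]
\end{defn}

\subsection{Unpacking Safe Allocations}

A seat for party $j$ lowers by one the slack of each party that defeats $j$. It raises every other slack by one, including that of $j$ itself. Keeping $\Phi$ small therefore steers the next seat away from parties that lose to opponents with little slack left.

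\begin{ex}
Three voters with the ballots on the left produce the cycle $1\to2\to3\to1$. A sequence of safe allocations is shown on the right.
\begin{center}
\upshape
\begin{tabular}{c|c}
\# Voters & Preferences\\\hline
1 & $C_1\succ C_2\succ C_3$\\
1 & $C_2\succ C_3\succ C_1$\\
1 & $C_3\succ C_1\succ C_2$
\end{tabular}
\qquad\qquad
\begin{tabular}{c|c|c}
Allocation & Slacks & $\Phi$\\\hline
$(0,0,0)$ & $(3,3,3)$ & $1$\\
$(1,0,0)$ & $(4,4,2)$ & $1$\\
$(1,1,0)$ & $(3,5,3)$ & $\nicefrac{13}{15}$\\
$(1,1,1)$ & $(4,4,4)$ & $\nicefrac34$
\end{tabular}
\end{center}
Giving the second seat to party $1$ would be unsafe, since the slacks would become $(5,5,1)$.
\end{ex}

\subsection{Realizability for Stability}

The empty allocation is safe, since all $\ell$ of its slacks equal $\ell$. The following lemma lets us continue from there indefinitely.

\begin{lem}\label{lem:step}
Suppose $\ell\ge2$ and $x$ is safe. Then every slack of $x$ is at least $2$, and $x+e_j$ is safe for some $j\in P$.
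\end{lem}

We apply the lemma $k$ times and fill each party's seats from the top of its list. This gives Theorem~8 of \citet{sk}, with a little room to spare.\footnote{The extra $\nicefrac1k$ is incidental, and we do not claim the best constant. Counting only the upward errors in the rounding of \cite{sk} would replace their $\ell/(2k)$ by $\ell/(4k)$.}

\begin{thm}\label{thm:main}
Let $E$ be a complete party list election for committee size $k$, with an odd number of voters and with $\ell$ parties in its top component. Then some committee is $(\nicefrac12,r)$-stable for all $r$ with
\[
0<r\le\frac12-\frac{\ell-2}{2k}.
\]
In particular, $(\nicefrac12,r)$-stability is realizable for $E$ whenever $0<r\le\frac12-\frac{\ell}{2k}$.
\end{thm}

\subsection{Computational Considerations}

For $\ell\ge2$, the proof suggests a \emph{greedy method}. Start from $x=0$, and award each of the $k$ seats to the party $j\in P$ that minimizes $\Phi(x+e_j)$, breaking ties by smallest index.

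\begin{cor}\label{cor:greedy}
In the setting of Theorem~\ref{thm:main} with $\ell\ge2$, and given the tournament on $P$, the greedy method finds the seat allocation of such a committee in $\mathcal O(k\ell^2)$ arithmetic operations. For a fixed tournament on $P$, no party loses a seat when $k$ increases.
\end{cor}

The last property is known in apportionment as house monotonicity, or avoidance of the Alabama paradox. Rounding by largest remainders does not have it in general \cite{by}.

\section{Discussion}\label{sec:discussion}

We derived the bound of \citet{sk} for complete party lists and an odd number of voters from a single invariant of integer seat allocations. The fractional allocation on which the original proof rests now becomes a consequence. If $x^{(t)}$ is a safe allocation of $t$ seats, then $b_i(x^{(t)})/t<\frac12+\frac{\ell}{2t}$. Hence any limit point of $x^{(t)}/t$ is a distribution on $P$ under which no party defeats more than half of the mass.

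The argument leaves two questions. First, what is the smallest error, as a function of $\ell$, that a house monotone method can guarantee for all $k$ at once? Second, is there an equally short sequential argument when $n$ is even, or when $p<\nicefrac12$? In those cases two parties can each be preferred to the other by $pn$ voters, and the cancellation in the proof of Lemma~\ref{lem:step} is no longer available.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{aziz}
H.~Aziz, E.~Elkind, P.~Faliszewski, M.~Lackner, and P.~Skowron (2017).
The Condorcet principle for multiwinner elections: From shortlisting to proportionality.
In \emph{Proceedings of IJCAI 2017}, 84--90.

\bibitem[Balinski and Young(1982)]{by}
M.~L. Balinski and H.~P. Young (1982).
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}. Yale University Press.

\bibitem[Batson et~al.(2012)]{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava (2012).
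Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41(6):1704--1721.

\bibitem[Brandl and Brandt(2024)]{bb}
F.~Brandl and F.~Brandt (2024).
A natural adaptive process for collective decision-making.
\emph{Theoretical Economics}, 19(2):667--703.

\bibitem[Brown and von Neumann(1950)]{bvn}
G.~W. Brown and J.~von Neumann (1950).
Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games I}, 73--79. Princeton University Press.

\bibitem[Elkind et~al.(2015)]{els}
E.~Elkind, J.~Lang, and A.~Saffidine (2015).
Condorcet winning sets.
\emph{Social Choice and Welfare}, 44(3):493--517.

\bibitem[Fisher and Ryan(1992)]{fr}
D.~C. Fisher and J.~Ryan (1992).
Optimal strategies for a generalized ``scissors, paper, and stone'' game.
\emph{American Mathematical Monthly}, 99(10):935--942.

\bibitem[Gehrlein(1985)]{gehrlein}
W.~V. Gehrlein (1985).
The Condorcet criterion and committee selection.
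\emph{Mathematical Social Sciences}, 10(3):199--209.

\bibitem[Grigoriadis and Khachiyan(1995)]{gk}
M.~D. Grigoriadis and L.~G. Khachiyan (1995).
A sublinear-time randomized approximation algorithm for matrix games.
\emph{Operations Research Letters}, 18(2):53--58.

\bibitem[Harutyunyan et~al.(2018)]{hlnt}
A.~Harutyunyan, T.-N. Le, A.~Newman, and S.~Thomass\'e (2018).
Domination and fractional domination in digraphs.
\emph{Electronic Journal of Combinatorics}, 25(3):P3.32.

\bibitem[Laffond et~al.(1993)]{llb}
G.~Laffond, J.-F. Laslier, and M.~Le~Breton (1993).
The bipartisan set of a tournament game.
\emph{Games and Economic Behavior}, 5(1):182--201.

\bibitem[Scriven and Kohli(2026)]{sk}
K.~Scriven and N.~Kohli (2026).
Coalitions, stability, and majority jackpots: Frameworks for unifying majoritarian and proportional allocation in multiwinner elections.
arXiv:2611.02325.

\bibitem[Song et~al.(2025)]{snl}
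H.~Song, T.~Nguyen, and Y.-S. Lin (2025).
A few good choices.
arXiv:2506.22133.

\bibitem[Young(1995)]{young}
N.~E. Young (1995).
Randomized rounding without solving the linear program.
In \emph{Proceedings of SODA 1995}, 170--178.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:step}}

\begin{proof}
Write $d_i=d_i(x)$ and $q_i=1/d_i$. The $\ell\ge2$ positive numbers $q_i$ sum to at most $1$, so each is less than $1$, and each integer $d_i$ is at least $2$.

Let $s_{ij}=1$ if $i\to j$, and $s_{ij}=-1$ otherwise. The slacks of $x+e_j$ are $d_i-s_{ij}$, which are positive. It thus suffices to find $j$ with $\Phi(x+e_j)\le\Phi(x)$. Put $w_i=q_i^2/(1-q_i^2)>0$. Since $s_{ij}^2=1$,
\[
\frac1{d_i-s_{ij}}-\frac1{d_i}=\frac{s_{ij}q_i^2}{1-s_{ij}q_i}=w_i(q_i+s_{ij}).
\]
Multiply by $w_j$ and sum over all $i,j\in P$. As $s_{ij}=-s_{ji}$ for $i\ne j$, while $s_{jj}=-1$, we obtain
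\begin{align*}
\sum_j w_j\bigl(\Phi(x+e_j)-\Phi(x)\bigr)
&=\sum_{i,j}q_iw_iw_j-\sum_j w_j^2\\
&\le\sum_{i,j}q_iw_j(w_i-w_j)\\
&=-\sum_{i<j}q_iq_j\,(w_i-w_j)\Bigl(\frac{w_i}{q_i}-\frac{w_j}{q_j}\Bigr)\ \le\ 0.
\end{align*}
The second line uses $\sum_i q_i\le1$. The third pairs the terms $(i,j)$ and $(j,i)$, as in the usual proof of Chebyshev's sum inequality. The final inequality holds because $q^2/(1-q^2)$ and $q/(1-q^2)$ are both increasing on $(0,1)$, so the two differences in each term have the same sign. Since every $w_j$ is positive, some $j$ has $\Phi(x+e_j)\le\Phi(x)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
There is an allocation $x$ with $|x|=k$ and all slacks at least $2$. For $\ell\ge2$, this follows by induction from Lemma~\ref{lem:step}, starting at the safe allocation $0$. For $\ell=1$, give all seats to the one party in $P$, whose slack is then $k+1$. Let $S$ consist of the first $x_j$ candidates of $C_j$ for each $j\in P$. This is possible because $x_j\le k=|C_j|$.

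Let $c\notin S$ belong to the list $C_i$, and suppose that at least $\nicefrac n2$ voters rank $c$ above all of a nonempty set $S^*\subseteq S$. Consider any list $C_j$ that meets $S^*$, so that $j\in P$. We have $j\ne i$, because the elected members of $C_i$ precede $c$ on every ballot. Lists are ranked as blocks, so the same voters rank all of $C_i$ above all of $C_j$, and hence $i\to j$. In particular, $c$ has a link to a candidate of $C_j\cap\mathcal G^*$. No link enters $\mathcal G^*$ from outside, so $c\in\mathcal G^*$ and $i\in P$.

Thus every member of $S^*$ holds a seat counted by $b_i(x)$. Since $d_i(x)\ge2$,
\[
|S^*|\le b_i(x)\le\frac{k+\ell-2}{2}\le(1-r)k
\]
for every $r$ in the stated range. By Definition~\ref{def:stable}, $S$ is $(\nicefrac12,r)$-stable.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:greedy}}

\begin{proof}
If $x$ is safe, Lemma~\ref{lem:step} shows that every $x+e_j$ has positive slacks and that one of them has $\Phi\le1$. The greedy choice is therefore safe. By induction the final allocation is safe, so its slacks are at least $2$ and the proof of Theorem~\ref{thm:main} applies to it. If the slacks are stored, each seat requires $\ell$ sums of $\ell$ terms, for $\mathcal O(k\ell^2)$ operations in total. Finally, no choice made by the method depends on $k$, so the run for $k+1$ seats extends the run for $k$ seats.
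\end{proof}

\end{document}
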